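\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\Jb}{J_{[\,]}}

\title{On the limits of the bracketing Donsker theorem\\ for local empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: {\small Varron proved a Donsker theorem for the local empirical process under a bracketing condition, at continuity points of the density. We determine how far continuity can be relaxed. The conclusion can fail at every point of $\R^d$, for a class of sets with finite bracketing integral and a density lying in every $L^p$, $p<\infty$. For uniformly bounded, pointwise measurable classes we obtain three exact criteria. The first characterizes the setwise convergent sequences $P_n\to P$ along which all such $P$-Donsker classes obey the central limit theorem: a Hellinger distance $o(n^{-1/4})$ is enough, and $O(n^{-1/4})$ is not. The second is a series test, in terms of bounds on the entropy and on the modulus of absolute continuity, which separates almost everywhere convergence from the existence of everywhere divergent examples. The third is the critical bandwidth for densities in $W^{s,p}(\R^d)$, with $s$ an integer and $sp<d$.}

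\section{Introduction}
Throughout, $\lambda$ is Lebesgue measure on $\R^d$, $|\cdot|$ is the maximum norm, and $S:=[-1/2,1/2)^d$. Sets are identified with their indicators, and $\nu(g):=\int g\,d\nu$. For a finite measure $\nu$ and a class $\F$ of real functions, $\Nb(\e,\F,\nu)$ is the least number of brackets $\{g:g^-\le g\le g^+\}$ with $\nu((g^+-g^-)^2)\le\e^2$ that cover $\F$. We put
\[
\Jb(\F,\nu):=\int_0^1\sqrt{\log\Nb(\e,\F,\nu)}\,d\e,\qquad \|T\|_\F:=\sup_{g\in\F}|T(g)|.
\]

Let $Z_1,Z_2,\ldots$ be independent with density $f$ on $\R^d$. A \emph{bandwidth} is a positive sequence with $h_n\to0$ and $nh_n^d\to\infty$. For a class $\F$ of functions vanishing outside $S$, the local empirical process at $z$ is
\begin{equation}\label{local}
T_n^z(g):=\frac1{\sqrt{nh_n^d}}\sum_{i=1}^n\Big[g\Big(\frac{Z_i-z}{h_n}\Big)-\E g\Big(\frac{Z_i-z}{h_n}\Big)\Big],\qquad g\in\F.
\end{equation}
Suppose that $f$ is continuous and positive at $z$ and that $\F$ has a square integrable envelope. By the work of Einmahl and Mason \cite{EM}, $T_n^z$ has a Gaussian limit when the uniform entropy integral of $\F$ is finite. Varron \cite[\S4.2]{V16} reached the same conclusion under $\Jb(\F,\lambda)<\infty$, as an application of his Donsker theorem for generalized empirical measures.

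The two assumptions behave differently once continuity is dropped. Uniform entropy refers to no particular measure. For uniformly bounded classes it still gives the Gaussian limit at every Lebesgue point of every density (Lemma \ref{lem:changing}). Bracketing numbers, on the other hand, must be transferred from $\lambda$ to the rescaled measures $f(z+h_nu)\,du$. Varron does this by domination, and suggests in the third remark after his Theorem 2 that domination is much more than one needs. This leads to our question: \emph{how much of that domination can be removed?} We give three answers, each for uniformly bounded, pointwise measurable classes.

First, fix a Lebesgue point $z$ with $f(z)>0$. The theorem holds at $z$ for all such classes with finite bracketing integral if and only if
\begin{equation}\label{pointwise}
\lim_{C\to\infty}\limsup_{n\to\infty}\sqrt{n/h_n^d}\int_{z+h_nS}(f-C)_+\,d\lambda=0,
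\end{equation}
and it then holds for all such Donsker classes. This is a special case of a criterion for triangular arrays (Theorem \ref{T1}).

Second, prescribe that $\F$ is covered by $2^{O(k)}$ brackets of squared $L^2(\lambda)$ width $\delta_k\ge2^{-k}$, and that sets of volume $t$ have probability $O(\omega(t))$, with $\omega$ concave. If $\sum_k\sqrt{\omega(\delta_k)/k}$ converges, the theorem holds at almost every point. If it diverges, some class of sets and some density obeying these bounds make (\ref{local}) unbounded in probability at \emph{every} point (Theorem \ref{T2}).

Third, let $s\ge1$ be an integer, $1\le p<d/s$ and $q=dp/(d-sp)$. The theorem holds almost everywhere for all densities in $W^{s,p}$ and all classes with finite bracketing integral exactly when $h_n=O(n^{-1/(d+2sq)})$ (Theorem \ref{T3}).

Earlier results for varying underlying measures are of two kinds. Some require the class to be well behaved uniformly over the measures involved: see Gin\'e and Zinn \cite{GZ}, Sheehy and Wellner \cite{SW}, \cite[Theorem 2]{V16} and, for nearest neighbour processes, Portier \cite{Po}. Others allow any Donsker class but only contiguous perturbations \cite[Theorem 3.10.12]{VW}. Lebesgue's differentiation theorem was already combined with finite bracketing numbers in \cite[Lemma 4.1]{V11}. We know of no earlier necessary conditions of the kind given here. Our examples are built on the Durst--Dudley--Borisov theorem \cite[\S7.3]{Du}, which is also central to the other application in \cite{V16}. Spreading a singularity by superposing its translates is a classical device in almost everywhere divergence; see, e.g., Stein \cite{St}.

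The framework is set in \S\ref{sec:frame} and the three theorems are stated in \S\ref{sec:results}. Consequences are drawn in \S\ref{sec:appl} and proofs are given in \S\ref{sec:proofs}. The Appendix shows that domination of the measures cannot be replaced by domination of the $L^2$ distances on the class.

\section{The mathematical framework}\label{sec:frame}
\subsection{Triangular arrays}\label{sec:arrays}
Let $\mu\ne0$ and $\mu_n$, $n\ge1$, be finite measures on a measurable space $\X$, with
\begin{equation}\label{setwise}
\mu_n(A)\to\mu(A)\quad\text{for every measurable }A.
\end{equation}
Let $N_n\to\infty$ be positive numbers such that $N_n\mu_n(\X)\le n$ and $N_n/n$ has a limit $\tau$. Add to $\X$ a point $\partial$ at which all functions vanish. Let $\xi_{1,n},\ldots,\xi_{n,n}$ be i.i.d.\ in $\X\cup\{\partial\}$ with $\PP(\xi_{1,n}\in A)=N_n\mu_n(A)/n$ for $A\subset\X$, and put
\begin{equation}\label{array}
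T_n(g):=N_n^{-1/2}\sum_{i=1}^n\big[g(\xi_{i,n})-\E g(\xi_{i,n})\big].
\end{equation}
We say that \emph{the CLT holds for $\F$} if $T_n$ converges weakly in $\ell^\infty(\F)$ to a tight centered Gaussian process with covariance $\mu(gg')-\tau\mu(g)\mu(g')$. A class is \emph{$\mu$-Donsker} if it is Donsker for $\mu/\mu(\X)$.

As in \cite{V16}, all classes are assumed pointwise measurable: each member is a pointwise limit of a sequence from a fixed countable subclass. They are also assumed to have an envelope in $L^2(\mu)$. By dominated convergence, the suprema below reduce to countable ones.

There are two cases of interest. With $N_n=n$ and $\mu_n=P_n$ a probability measure, $T_n$ is the usual empirical process under $P_n$. With
\begin{equation}\label{dictionary}
\X=S,\qquad N_n=nh_n^d,\qquad \mu_n(du)=f(z+h_nu)\,du,\qquad \mu=f(z)\lambda,
\end{equation}
it is $T_n^z$, and we speak of the CLT \emph{at $z$}. At a Lebesgue point of $f$, $\mu_n\to\mu$ in total variation, so (\ref{setwise}) holds. ``Almost every $z$'' will mean $\lambda$-almost every $z$ with $f(z)>0$.

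The local process \emph{blows up everywhere on $\F$} if there is a subsequence $(n_\ell)$ such that
\[
\|T^z_{n_\ell}\|_\F\to\infty\ \text{ in probability, for every }z\in\R^d.
\]

\subsection{Profiles and moduli}
A \emph{profile} is a nonincreasing sequence $(\delta_k)_{k\ge1}$ with $2^{-k}\le\delta_k\le1$ and $\delta_k\to0$. A class on $S$ \emph{has profile $(\delta_k)$} if $\Nb(\sqrt{\delta_k},\F,\lambda)\le2^{Lk}$ for some constant $L$ and all $k$.

For any positive numbers $w_k$ and any $\nu$,
\begin{equation}\label{series-integral}
\Nb(\sqrt{w_k},\F,\nu)\le2^{Lk}\ \ \forall k
\quad\Longrightarrow\quad
\sqrt{\log\Nb(\e,\F,\nu)}\le\sqrt L\Big(1+\sum_{k:\,w_k>\e^2}k^{-1/2}\Big).
\end{equation}
To see this, use the least $k$ with $w_k\le\e^2$. The right side is integrable on $(0,1)$ when $\sum_k\sqrt{w_k/k}<\infty$. In particular, $\sum_k\sqrt{\delta_k/k}<\infty$ implies $\Jb(\F,\lambda)<\infty$.

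A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. For an integrable $f\ge0$ with decreasing rearrangement $f^*$, put
\[
\omega_f(t):=\sup_{\lambda(B)\le t}\int_Bf\,d\lambda=\int_0^tf^*(x)\,dx.
\]
This is a modulus whenever $f$ is a density.

\section{Results}\label{sec:results}
\subsection{A Durst--Dudley--Borisov theorem for arrays}
For a finite measure $\nu$, define
\[
\gamma_N(\nu):=\sup\sum_i\min\Big\{\sqrt N\,\nu(A_i),\sqrt{\nu(A_i)}\Big\},
\]
the supremum being over finite families of disjoint measurable sets. We always have $\gamma_N(\nu)\le\sqrt N\nu(\X)$, with equality if $\nu$ is atomless.

\begin{theo}\label{T1}
In the setting of \S\ref{sec:arrays}, the following are equivalent.
\begin{enumerate}
\item[(i)] The CLT holds for every uniformly bounded $\mu$-Donsker class.
\item[(ii)] The CLT holds for every countable class of sets $\C$ with $\Jb(\C,\mu)<\infty$.
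\item[(iii)] $\displaystyle\lim_{C\to\infty}\limsup_{n\to\infty}\gamma_{N_n}\big((\mu_n-C\mu)_+\big)=0$.
\end{enumerate}
If $\mu_n\le C\mu$ for some $C$ and all large $n$, the CLT holds for every $\mu$-Donsker class, bounded or not.
\end{theo}

\noindent\textbf{Remark}: On a countable space, $\gamma_N(\nu)$ is a truncation of the Durst--Dudley--Borisov series $\sum_y\sqrt{\nu(\{y\})}$. For atomless $\mu_n$, condition (iii) says that the mass which escapes domination must be negligible on the scale $N_n^{-1/2}$. So domination is nearly necessary for a statement that covers all classes with finite bracketing integral under the limit measure.

\subsection{A series test for almost everywhere convergence}
\begin{theo}\label{T2}
Let $(\delta_k)$ be a profile and $\omega$ a modulus, and consider the series
\begin{equation}\label{test}
\sum_{k\ge1}\sqrt{\frac{\omega(\delta_k)}{k}}.
\end{equation}
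\begin{enumerate}
\item[(a)] Suppose that (\ref{test}) converges. Let $\F$ be uniformly bounded with profile $(\delta_k)$, and let $f$ be a density with $\omega_f=O(\omega)$. Then, at almost every $z$, the CLT holds for $\F$ with every bandwidth.
\item[(b)] Suppose that (\ref{test}) diverges. There is a countable class of sets $\C$ with profile $(\delta_k)$ such that, for every bandwidth, the local process blows up everywhere on $\C$ for some positive density $f$ with $\omega_f=O(\omega)$.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark}: Bounded densities correspond to $\omega(t)=t$, for which (\ref{test}) is the series form of Ossiander's condition \cite{Os}. In general $\omega_f$ is a global quantity, and it gives no bound on the rescaled measures at a given point that is uniform in $n$. Such bounds will come from the Hardy--Littlewood maximal function. No integrability is lost in that step, because of the square root in (\ref{test}).

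\subsection{The critical bandwidth for Sobolev densities}
\begin{theo}\label{T3}
Let $s\ge1$ be an integer, $1\le p<d/s$ and $q:=dp/(d-sp)$. Let $(h_n)$ be a bandwidth.
\begin{enumerate}
\item[(a)] Suppose that $nh_n^{d+2sq}$ is bounded, and let $f\in W^{s,p}(\R^d)$ be a density. Then, at almost every $z$, the CLT holds for all uniformly bounded $\lambda$-Donsker classes.
\item[(b)] Suppose that $nh_n^{d+2sq}$ is unbounded. There are a positive density $f\in W^{s,p}(\R^d)$ and a countable class of sets with $\Jb(\C,\lambda)<\infty$ on which the local process blows up everywhere.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark}: Since $q>1$, the customary bandwidth $n^{-1/(d+2s)}$ falls under (a). The critical bandwidth is $n^{-1/6}$ for $W^{1,1}(\R^2)$ and $n^{-1/15}$ for $W^{1,2}(\R^3)$. The process (\ref{local}) is exactly centered, so the failure in (b) is not an effect of bias.

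\section{Applications}\label{sec:appl}
\subsection{Hellinger neighbourhoods}
Write $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$.
\begin{coro}\label{C1}
If $H(P_n,P)=o(n^{-1/4})$, the empirical process of $n$ observations from $P_n$, centered at $P_n$, satisfies the CLT for every uniformly bounded $P$-Donsker class. This becomes false with $O(n^{-1/4})$, even for classes of sets with finite bracketing integral.
\end{coro}
For uniformly bounded classes, this enlarges the radius $n^{-1/2}$ of the contiguity argument in \cite[Theorem 3.10.12]{VW} to the largest possible one.

\subsection{The local theorem at a fixed point}
\begin{coro}\label{C2}
Let $z$ be a Lebesgue point of $f$ with $f(z)>0$. For a given bandwidth, (i) and (ii) of Theorem \ref{T1} hold at $z$ if and only if (\ref{pointwise}) does. If $f$ is essentially bounded near $z$, the CLT holds at $z$ for every $\lambda$-Donsker class and every bandwidth. Otherwise it fails at $z$ for some bandwidth and some class of sets with finite bracketing integral.
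\end{coro}

\subsection{Integrability of the density}
\begin{coro}\label{C3}
Fix a bandwidth.
\begin{enumerate}
\item[(a)] Let $\omega$ be any modulus with $\omega(t)/t\to\infty$ as $t\to0$. Everywhere blow-up occurs for a class of sets with finite bracketing integral and a density with $\omega_f=O(\omega)$. In particular, it occurs for a density in $\bigcap_{1\le p<\infty}L^p$.
\item[(b)] Let $0<r<1$ and $1\le p<\infty$, and consider densities in $L^p$ and uniformly bounded classes with $\log\Nb(\e,\F,\lambda)=O(\e^{-2r})$. If $r<1-1/p$, the CLT holds almost everywhere for each such pair. If $r\ge1-1/p$, some such pair blows up everywhere.
\item[(c)] Everywhere blow-up occurs for some density and a class of sets whose bracketing numbers under $\lambda$ are bounded by a polynomial in $1/\e$.
\end{enumerate}
\end{coro}

The phenomenon also occurs for classical classes. For $d\ge2$ and $\beta>d-1$, let $\mathcal H$ consist of the sets $\{u\in S:u_d\le\theta(u_1,\ldots,u_{d-1})\}$, with $\theta$ in the open unit ball of the H\"older space $C^\beta$. Then $\log\Nb(\e,\mathcal H,\lambda)=O(\e^{-2(d-1)/\beta})$ by \cite[\S2.7.1]{VW}, so Varron's theorem applies to $\mathcal H$.

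\begin{coro}\label{C4}
Fix a bandwidth and put $p_0:=\beta/(\beta-d+1)$. If $p>p_0$, the CLT for $\mathcal H$ holds almost everywhere for every density in $L^p$. If $1\le p<p_0$, the local process blows up everywhere on $\mathcal H$ for some density in $L^p$.
\end{coro}
We do not decide the case $p=p_0$ for this particular class.

\section{Proofs}\label{sec:proofs}
If $A_1,\ldots,A_m$ are disjoint, separating the positive from the negative terms gives
\begin{equation}\label{unions}
\max_{I\subset\{1,\ldots,m\}}\Big|T_n\Big(\bigcup_{i\in I}A_i\Big)\Big|\ge\frac12\sum_{i=1}^m|T_n(A_i)|.
\end{equation}
The letter $K$ denotes constants that may change from line to line.

\subsection{Proof of Theorem \ref{T1}}
Ossiander's theorem \cite{Os} says that a class with finite bracketing integral is Donsker. Hence (i) implies (ii).

\subsubsection{Sufficiency of (iii)}
For $\nu\le\mu_n$, let $T_n^\nu$ be defined by (\ref{array}) with $\nu$ in place of $\mu_n$. Let $Y_i$ be i.i.d.\ with law $\mu/\mu(\X)$, let $\epsilon_i$ be independent symmetric signs, and put
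\[
R_\G(m):=\E\sup_{g\in\G}\Big|\sum_{i\le m}\epsilon_ig(Y_i)\Big|.
\]
The first lemma rests on Le Cam's Poissonization argument.

\begin{lem}\label{lem:thin}
If $\nu\le C\mu$ and $m:=\lceil CN_n\mu(\X)\rceil$, then $\E\|T_n^\nu\|_\G\le8N_n^{-1/2}R_\G(m)$.
\end{lem}
\begin{proof}
Let $\xi_{ij}$ be independent copies of the variable defining $T_n^\nu$, let $\epsilon_{ij}$ be symmetric signs, and let $M_i$ be Poisson variables of mean one, all independent. By symmetrization,
\[
\sqrt{N_n}\,\E\|T_n^\nu\|_\G\le2\,\E\sup_{g\in\G}\Big|\sum_{i\le n}\epsilon_{i1}g(\xi_{i1})\Big|.
\]
Given $(\epsilon_{i1},\xi_{i1})_{i\le n}$, the sum $\sum_{i\le n}\sum_{j\le M_i}\epsilon_{ij}g(\xi_{ij})$ has expectation $(1-e^{-1})\sum_i\epsilon_{i1}g(\xi_{i1})$. By Jensen's inequality, the right side above is at most four times the expected supremum of this double sum.

The double sum is a randomly signed sum over a Poisson process of intensity $N_n\nu$. Add an independent sum of the same kind with intensity $N_n(C\mu-\nu)$. It is centered, so the expected supremum does not decrease. We obtain the bound $4\E R_\G(M)$, where $M$ is Poisson with mean $CN_n\mu(\X)\le m$. As $R_\G$ is nondecreasing and subadditive, $\E R_\G(M)\le\E(1+M/m)R_\G(m)\le2R_\G(m)$.
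\end{proof}

\begin{lem}\label{lem:excess}
If $|g|\le1$ for all $g\in\G$, then $\E\|T_n^\nu\|_\G\le2\gamma_{N_n}(\nu)$.
\end{lem}
\begin{proof}
By monotone convergence we may take $\G$ finite. By uniform approximation we may take its members constant on the sets of a finite partition $(A_i)$. Then $\|T_n^\nu\|_\G\le\sum_i|T_n^\nu(A_i)|$. The mean and the variance of a binomial count give $\E|T_n^\nu(A)|\le\min\{2\sqrt{N_n}\nu(A),\sqrt{\nu(A)}\}$.
\end{proof}

Let $\F$ be $\mu$-Donsker and bounded by one. The covariances converge by (\ref{setwise}), and Lindeberg's condition holds because $N_n\to\infty$. So the finite dimensional distributions converge.

Put $\F_\eta:=\{g-g':g,g'\in\F,\ \mu((g-g')^2)<\eta^2\}$. The Donsker property implies that $\F$ is totally bounded in $L^2(\mu)$ and that
\begin{equation}\label{donsker}
\lim_{\eta\to0}\limsup_{m\to\infty}m^{-1/2}R_{\F_\eta}(m)=0.
\end{equation}
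Indeed, (\ref{donsker}) holds for the centered functions by \cite[Lemma 2.3.6 and Corollary 2.3.12]{VW}, and the means contribute $O(\eta)$.

Fix $C$, and let $\nu_n:=(\mu_n-C\mu)_+$, so that $0\le\mu_n-\nu_n\le C\mu$. Independently mark each $\xi_{i,n}\in\X$ with probability $(d\nu_n/d\mu_n)(\xi_{i,n})$. Separating unmarked from marked points realizes $T_n$ as $T_n^{\mu_n-\nu_n}+T_n^{\nu_n}$. The two lemmas give
\[
\limsup_n\E\|T_n\|_{\F_\eta}\le8\sqrt{C\mu(\X)}\,\limsup_m\frac{R_{\F_\eta}(m)}{\sqrt m}+4\limsup_n\gamma_{N_n}(\nu_n).
\]
Let $\eta\to0$ and then $C\to\infty$. This proves asymptotic equicontinuity, and hence (i).

If $\mu_n\le C\mu$, then $\nu_n=0$ and the equicontinuity argument does not use boundedness. Domination also makes $g^2$ uniformly integrable under the $\mu_n$, for each $g\in L^2(\mu)$. This gives Lindeberg's condition and the convergence of covariances, and proves the last assertion of the theorem.

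\subsubsection{Necessity of (iii)}
Suppose that (iii) fails. Since $\gamma_{N_n}((\mu_n-C\mu)_+)$ is nonincreasing in $C$, there are $c>0$ and $n_1<n_2<\cdots$ with
\[
\gamma_{N_{n_\ell}}\big((\mu_{n_\ell}-4^\ell\mu)_+\big)>2c.
\]
Let $B_\ell$ be the positive set in a Hahn decomposition of $\mu_{n_\ell}-4^\ell\mu$. Then
\begin{equation}\label{hahn}
\mu(A)\le4^{-\ell}\mu_{n_\ell}(A)\quad\text{for }A\subset B_\ell,
\end{equation}
so $\sum_\ell\mu(B_\ell)<\infty$. By (\ref{setwise}), $\limsup_\ell\mu_{n_\ell}(B_\ell)\le\mu(\bigcup_{\ell\ge L}B_\ell)$ for every $L$. Thus $\mu_{n_\ell}(B_\ell)\to0$ as well.

Fix a large $\ell$, and write $n=n_\ell$, $N=N_n$. There are finitely many disjoint subsets $A$ of $B_\ell$ with $\sum\min\{\sqrt N\mu_n(A),\sqrt{\mu_n(A)}\}>2c$. Merge those of $\mu_n$-mass less than $1/N$ into groups of mass in $[1/N,2/N)$, and discard a remainder of mass less than $1/N$. Since $\sqrt x\ge x\sqrt{N/2}$ for $x\le2/N$, the new family satisfies
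\[
\sum\sqrt{\mu_n(A)}\ge(2c-N^{-1/2})/\sqrt2\ge c.
\]
Each term is at most one. Removing sets if needed, we obtain a finite disjoint family $\mathcal P_\ell$ of subsets of $B_\ell$ with
\[
\min_{A\in\mathcal P_\ell}N\mu_n(A)\ge1,\qquad c\le\Sigma_\ell:=\sum_{A\in\mathcal P_\ell}\sqrt{\mu_n(A)}\le c+1.
\]

List the members of all these families as $A_1,A_2,\ldots$, and let $\C$ be the class of their finite unions, including $\emptyset$. By (\ref{hahn}), $\sum_i\sqrt{\mu(A_i)}\le(c+1)\sum_\ell2^{-\ell}<\infty$. The Durst--Dudley--Borisov theorem \cite[\S7.3]{Du} states that the class of all subsets of a countable set has finite bracketing integral under $Q$ if and only if $\sum_i\sqrt{Q(\{i\})}<\infty$. Apply it with $Q(\{i\}):=\mu(A_i)$. The brackets can be taken between sets of indices $I^-\subset I^+$. Each yields the bracket between $\bigcup_{I^-}A_i$ and $\bigcup_{I^+}A_i$, of squared $L^2(\mu)$ width at most $Q(I^+\setminus I^-)$. Hence $\Jb(\C,\mu)<\infty$.

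For $A\in\mathcal P_\ell$ and $\ell$ large, the number of $\xi_{i,n}$ in $A$ is binomial with success probability at most $1/2$. Its variance satisfies $\sigma^2\ge N\mu_n(A)/2\ge1/2$, so its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. H\"older's inequality gives $\E|T_n(A)|\ge\sqrt{\mu_n(A)/10}$. Therefore $U:=\sum_{\mathcal P_\ell}|T_n(A)|$ satisfies
\[
\E U\ge\Sigma_\ell/\sqrt{10},\qquad \E U^2\le\Sigma_\ell^2.
\]
By the Paley--Zygmund inequality and (\ref{unions}), with probability at least $1/40$ some $B\in\C$ contained in $B_\ell$ has $|T_{n_\ell}(B)|\ge c/13$.

The CLT would make $T_n$ asymptotically equicontinuous for the standard deviation semimetric of its limit \cite[Example 1.5.10]{VW}, and so for the larger $L^2(\mu)$ semimetric. As $\mu(B_\ell)\to0$ and $\emptyset\in\C$, this is impossible. Thus (ii) fails. \qed

\subsection{Proof of Theorem \ref{T2}(a)}
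We use the notation (\ref{dictionary}). The next lemma is standard.

\begin{lem}\label{lem:changing}
Let $z$ be a Lebesgue point of $f$. Let $\F$ be bounded by one and totally bounded in $L^2(\lambda)$. The CLT holds at $z$ if $\F$ has a finite uniform entropy integral, or if $\sup_n\sqrt{\log\Nb(\e,\F,\mu_n)}$ is integrable on $(0,1)$.
\end{lem}
\begin{proof}
Let $P$ be the law of $Z_1$. Then $T_n^z$ is the ordinary empirical process evaluated at the functions $g_n:=h_n^{-d/2}g((\cdot-z)/h_n)$, which have envelope $F_n:=h_n^{-d/2}\mathbf 1_{z+h_nS}$. By \cite[Theorem 19.28]{vdV}, such a process with a totally bounded index set converges to a tight Gaussian limit under four conditions:
\begin{itemize}
\item the covariances converge;
\item $P((g_n-g_n')^2)\to0$ uniformly as $n\to\infty$ and the distance from $g$ to $g'$ tends to zero;
\item $P(F_n^2)=O(1)$, and $P(F_n^2\mathbf 1_{\{F_n>\e\sqrt n\}})\to0$ for each $\e>0$;
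\item the bracketing integrals, or the uniform entropy integrals, over $(0,\eta_n)$ tend to zero whenever $\eta_n\to0$.
\end{itemize}
The first three hold because $\mu_n\to f(z)\lambda$ in total variation and $nh_n^d\to\infty$. The last follows from the assumption, since $P(g_n^2)=\mu_n(g^2)$.
\end{proof}

We may assume that $\F$ and the sides of its brackets are bounded by one. Put $t_k:=f^*(\delta_k)$, so that
\begin{equation}\label{Kfunctional}
t_k\delta_k+\int(f-t_k)_+\,d\lambda=\omega_f(\delta_k).
\end{equation}
For $g\ge0$, let $\mathcal Mg(z):=\sup_{h>0}\int_Sg(z+hu)\,du$ be the maximal function, and define
\[
w_k(z):=\omega_f(\delta_k)+4\mathcal M[(f-t_k)_+](z).
\]
Let $\Delta=g^+-g^-$ come from a bracket with $\lambda(\Delta^2)\le\delta_k$. Since $f\le t_k+(f-t_k)_+$ and $\Delta^2\le4$, we have $\mu_n(\Delta^2)\le w_k(z)$. Thus
\begin{equation}\label{transfer}
\Nb\big(\sqrt{w_k(z)},\F,\mu_n\big)\le2^{Lk}
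\end{equation}
for all $k$, all $n$ and all bandwidths.

The weak type inequality $\lambda\{\mathcal Mg>x\}\le c_d\|g\|_1/x$ gives Kolmogorov's bound on any unit cube $B$:
\[
\int_B\sqrt{\mathcal Mg}\,d\lambda\le\int_0^\infty\min\{1,c_d\|g\|_1x^{-2}\}\,dx=2\sqrt{c_d\|g\|_1}.
\]
Together with (\ref{Kfunctional}), this yields
\[
\int_B\sum_k\sqrt{\frac{w_k(z)}k}\,dz\le K\sum_k\sqrt{\frac{\omega_f(\delta_k)}k}<\infty.
\]
Hence almost every $z$ is a Lebesgue point with $\sum_k\sqrt{w_k(z)/k}<\infty$. At such a point, (\ref{transfer}) and (\ref{series-integral}) verify the hypothesis of Lemma \ref{lem:changing}. \qed

\subsection{A construction that blows up everywhere}
Put $v_j:=2^{-dj}$. For $u\in S$, let $D_j(u)$ be the half-open dyadic subcube of $S$ of side $2^{-j}$ that contains $u$.

Let $\mathbf k=(k_j)_{j\ge1}$ be nonnegative integers. When $k_j>0$, cut the shell $D_j(u)\setminus D_{j+1}(u)$ into $k_j$ Borel sets of equal volume, in a way that depends only on $D_{j+1}(u)$. Call these the \emph{cells of $u$ of generation $j$}. Each has volume at least $v_j/(2k_j)$. Let $\C(\mathbf k)$ be the countable class of finite unions of cells, of any generations, that all belong to one point $u$.

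\begin{lem}\label{lem:class}
For every $j\ge1$,
\[
\log_2\Nb(\sqrt{v_j},\C(\mathbf k),\lambda)\le dj+\sum_{i<j}k_i.
\]
Consequently $\Jb(\C(\mathbf k),\lambda)<\infty$ if $\sum_j\sqrt{k_jv_j}<\infty$.
\end{lem}
\begin{proof}
There are $2^{dj}$ choices of $D_j(u)$. This cube determines the cells of $u$ of generations less than $j$, and contains all the other cells of $u$. So the brackets between $B$ and $B\cup D_j(u)$, with $B$ a union of cells of $u$ of generations less than $j$, cover the class. It follows that
\[
\Jb(\C(\mathbf k),\lambda)\le\sum_{j\ge0}\sqrt{v_j}\Big(\sqrt{d(j+1)}+\sum_{i\le j}\sqrt{k_i}\Big)\le K+K\sum_i\sqrt{k_iv_i}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:anti}
Fix a density, a bandwidth and a point $z$. For $n$ in a subsequence, let $\mathcal P_n$ be finite families of disjoint subsets of $S$ such that
\[
\sum_{A\in\mathcal P_n}\sqrt{\mu_n(A)}\to\infty,\qquad N_n\min_{A\in\mathcal P_n}\mu_n(A)\to\infty.
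\]
Then the maximum of $|T_n^z|$ over unions of members of $\mathcal P_n$ tends to infinity in probability along that subsequence.
\end{lem}
\begin{proof}
Write $y_A:=\sqrt{\mu_n(A)}$. Since $\PP(Z_1\in z+h_nS)\to0$, the binomial count attached to $A$ has variance $\sigma^2\ge N_ny_A^2/2$ for large $n$. Its point probabilities are at most $c_0/\sigma$, with $c_0$ universal. So for $\e>0$, uniformly in $A\in\mathcal P_n$,
\[
\PP\big(|T_n^z(A)|\le\e y_A\big)\le c_0(2\e y_A\sqrt{N_n}+1)/\sigma\le3c_0\e+o(1).
\]
By Markov's inequality, the sets with $|T_n^z(A)|\le\e y_A$ carry more than half of $\sum y_A$ with probability at most $6c_0\e+o(1)$. Outside that event, $\sum|T_n^z(A)|\ge\e\sum y_A/2$, which tends to infinity. Apply (\ref{unions}) and let $\e\to0$.
\end{proof}

We now put a peak of the density in every window. Let $n_1<n_2<\cdots$ satisfy $h_{n_\ell}\le1$, and let $\psi_\ell\ge0$ be supported in the closure of $S$. With $h=h_{n_\ell}$, define
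\begin{equation}\label{layer}
g_\ell(y):=\sum_{x\in h\Z^d,\ |x|\le\ell+1}\psi_\ell\Big(\frac{y-x}h\Big).
\end{equation}
The terms have essentially disjoint supports. Their number is $V_\ell h^{-d}$, with $1\le V_\ell\le(2\ell+3)^d$. When $\sum_\ell\|g_\ell\|_1<\infty$, set
\begin{equation}\label{density}
f:=c\Big(\phi+\sum_{\ell\ge1}g_\ell\Big),
\end{equation}
where $\phi$ is the standard normal density and $c>0$ is the normalizing constant.

\begin{lem}\label{lem:blow}
For each $\ell$, let $I_\ell$ be a finite subset of $\{j:k_j>0\}$. Assume that $\psi_\ell(u)\ge b_{j,\ell}>0$ for $|u|\le2^{-j}$ and $j\in I_\ell$, where
\begin{equation}\label{twoconditions}
\sum_{j\in I_\ell}\sqrt{k_jb_{j,\ell}v_j}\to\infty,\qquad N_{n_\ell}\min_{j\in I_\ell}\frac{b_{j,\ell}v_j}{k_j}\to\infty.
\end{equation}
Then the local process of the density (\ref{density}) blows up everywhere on $\C(\mathbf k)$.
\end{lem}
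\begin{proof}
Fix $z$, let $\ell\ge|z|$, and put $h=h_{n_\ell}$. The window $z+hS$ contains a point $x$ of $h\Z^d$, and $|x|\le\ell+1$. Let $u_0:=(x-z)/h\in S$. For $j\in I_\ell$ and $u\in D_j(u_0)$,
\[
f(z+hu)\ge c\,\psi_\ell(u-u_0)\ge c\,b_{j,\ell}.
\]
Each of the $k_j$ cells of $u_0$ of generation $j$ therefore has $\mu_{n_\ell}$-mass at least $cb_{j,\ell}v_j/(2k_j)$. Apply Lemma \ref{lem:anti} to the cells of $u_0$ whose generation lies in $I_\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}(b)}
\emph{The class.} For $i\ge0$, define $j_i\ge1$ by $v_{j_i}<\delta_{2^i}\le v_{j_i-1}$. This sequence is nondecreasing and tends to infinity. Put
\[
k_j:=\sum_{i:\,j_i=j}2^i,\qquad \C:=\C(\mathbf k).
\]
Given $k\ge1$, choose $j$ with $v_j<\delta_k\le v_{j-1}$. If $j_i<j$, then $\delta_{2^i}>v_{j-1}\ge\delta_k$, so $2^i<k$. Hence $k_1+\cdots+k_{j-1}<2k$. Also $dj\le k+d$, because $\delta_k\ge2^{-k}$. Lemma \ref{lem:class} gives $\Nb(\sqrt{\delta_k},\C,\lambda)\le2^{3k+d}$, so $\C$ has profile $(\delta_k)$.

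\medskip\noindent\emph{The peak.} Let $I:=\{j:k_j>0\}$. For $j\in I$, let $j'$ be its successor in $I$, and put
\[
m_j:=\omega(v_j)-\omega(v_{j'}),\qquad a_j:=\frac{m_j}{v_j-v_{j'}}.
\]
By concavity, the slopes $a_j$ are nondecreasing in $j$, and
\[
\omega(\delta_{2^i})\le2^d\omega(v_{j_i})=2^d\sum_{j\in I,\ j\ge j_i}m_j.
\]
Grouping the terms of (\ref{test}) in dyadic blocks, we find
\[
\sum_k\sqrt{\frac{\omega(\delta_k)}k}\le\sum_i2^{i/2}\sqrt{\omega(\delta_{2^i})}
\le2^{d/2}\sum_{j\in I}\sqrt{m_j}\sum_{i:\,j_i\le j}2^{i/2}
\le K\sum_{j\in I}\sqrt{k_jm_j}.
\]
The last step holds because, for $j\in I$, the largest $i$ with $j_i\le j$ has $j_i=j$, and so $2^i\le k_j$. Since $m_j\le a_jv_j$, we conclude that
\begin{equation}\label{diverges}
\sum_{j\in I}\sqrt{k_ja_jv_j}=\infty.
\end{equation}

Let $\Psi(u):=\sup_{j\in I}a_j\mathbf 1_{\{|u|\le2^{-j}\}}$. It equals $a_j$ on $\{2^{-j'}<|u|\le2^{-j}\}$, a set of volume $2^d(v_j-v_{j'})$. Therefore $t\mapsto2^{-d}\omega_\Psi(2^dt)$ interpolates $\omega$ linearly between the points $v_j$, $j\in I$, and is constant beyond the largest of them. This interpolant lies below $\omega$. It follows that $\omega_\Psi\le2^d\omega$ on $[0,1]$, and that $\|\Psi\|_1\le2^d\omega(1)$.

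\medskip\noindent\emph{The density.} By (\ref{diverges}), there are finite sets $I_\ell\subset\{j\in I:a_j>0\}$ with $\sum_{j\in I_\ell}\sqrt{k_ja_jv_j}\ge2^\ell$. Put $\psi_\ell:=2^{-\ell}\Psi$ and $b_{j,\ell}:=2^{-\ell}a_j$. The first condition in (\ref{twoconditions}) holds. Since $N_n\to\infty$, the second holds if $n_\ell$ grows fast enough.

The functions (\ref{layer}) satisfy $g_\ell^*(t)=\psi_\ell^*(t/V_\ell)$. Hence
\[
\omega_{g_\ell}(t)=V_\ell\,\omega_{\psi_\ell}(t/V_\ell)\le2^{d-\ell}V_\ell\,\omega(t),\qquad \|g_\ell\|_1\le2^{d-\ell}V_\ell\,\omega(1).
\]
Both bounds are summable in $\ell$, and $\omega_\phi(t)\le t\le\omega(t)/\omega(1)$. Thus (\ref{density}) is a positive density with $\omega_f=O(\omega)$. Lemma \ref{lem:blow} completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}}
(a) Almost every $z$ is a Lebesgue point of $f$ and an $L^p$ Lebesgue point of its derivatives of order $s$. Fix such a $z$, and write $f_h(u):=f(z+hu)$.

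The Sobolev--Poincar\'e inequality on the cube states that every $w\in W^{s,p}(S)$ is within $K\|D^sw\|_{L^p(S)}$, in $L^q(S)$, of a polynomial of degree less than $s$. Apply it to
\[
w(u):=f_h(u)-h^s\sum_{\alpha_1+\cdots+\alpha_d=s}D^\alpha f(z)\frac{u^\alpha}{\alpha!}.
\]
We obtain polynomials $\pi_h$ of degree at most $s$ with
\[
\|f_h-\pi_h\|_{L^q(S)}\le Kh^s\|D^sf(z+h\,\cdot)-D^sf(z)\|_{L^p(S)}=o(h^s).
\]
Since $f_h\to f(z)$ in $L^1(S)$, the same is true of $\pi_h$. These polynomials have bounded degree, so they converge uniformly on $S$. For $C\ge f(z)+2$ and small $h$ we thus have $\pi_h\le C-1$, and therefore $(f_h-C)_+\le|f_h-\pi_h|^q$ on $S$. Consequently
\[
\sqrt{N_n}\int_S(f_{h_n}-C)_+\,d\lambda=o\Big(\sqrt{nh_n^{d+2sq}}\Big)=o(1).
\]
This gives condition (iii) of Theorem \ref{T1}.

\medskip\noindent(b) Since $N_nh_n^{2sq}$ is unbounded and $h_n\to0$, we can choose strictly increasing sequences $n_\ell$ and $j_\ell\ge2$ such that, with $h=h_{n_\ell}\le1$ and $v=v_{j_\ell}$,
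\[
2^{-d}(32^{-\ell}h^s)^q<v\le(32^{-\ell}h^s)^q,\qquad N_{n_\ell}v^2\ge\ell.
\]
Put $k_{j_\ell}:=\lceil4^{-\ell}/v\rceil$, and $k_j:=0$ for all other $j$. As $v\le32^{-\ell}$, we have $4^{-\ell}\le k_{j_\ell}v\le2\cdot4^{-\ell}$. By Lemma \ref{lem:class}, $\C(\mathbf k)$ has a finite bracketing integral.

Let $\chi\ge0$ be smooth, equal to one on $[-1,1]^d$, and compactly supported in $(-2,2)^d$. Take
\[
\psi_\ell(u):=16^\ell\chi(2^{j_\ell}u),\qquad I_\ell:=\{j_\ell\},\qquad b_{j_\ell,\ell}:=16^\ell.
\]
The two quantities in (\ref{twoconditions}) are at least $2^\ell$ and $N_{n_\ell}v^2\ge\ell$ respectively. Since $2^{j_\ell}=v^{-1/d}$ and $1/q=1/p-s/d$,
\[
\|g_\ell\|_{W^{s,p}}\le K16^\ell(2^{j_\ell}/h)^s(V_\ell v)^{1/p}=KV_\ell^{1/p}16^\ell h^{-s}v^{1/q}\le KV_\ell2^{-\ell}.
\]
Also $\|g_\ell\|_1\le KV_\ell16^\ell v\le KV_\ell2^{-\ell}$. So (\ref{density}) is a positive density in $W^{s,p}$, and Lemma \ref{lem:blow} applies. \qed

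\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary \ref{C1}]
Hellinger convergence implies (\ref{setwise}). For $a,b\ge0$ we have $(a-4b)_+\le4(\sqrt a-\sqrt b)^2$. Hence $\gamma_n((P_n-4P)_+)\le4\sqrt nH^2(P_n,P)\to0$, and Theorem \ref{T1} applies.

Next let $P$ be uniform on $[0,1]$, let $Q_n$ be uniform on $[0,1/n]$, and put $P_n:=(1-n^{-1/2})P+n^{-1/2}Q_n$. Then $H^2(P_n,P)\le2n^{-1/2}$, while $\gamma_n((P_n-CP)_+)\ge1-Cn^{-1/2}$. So (iii) fails, and with it (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The measures (\ref{dictionary}) are atomless, so (iii) is (\ref{pointwise}). The locally bounded case is the last assertion of Theorem \ref{T1}.

If $f$ is not essentially bounded near $z$, then $e_\ell:=\int_{z+S/\ell}(f-\ell)_+\,d\lambda>0$ for all $\ell$. Choose increasing integers $n_\ell\ge\max\{e_\ell^{-2},\ell^{d+1}\}$, and put $h_n:=1/\ell$ for $n_\ell\le n<n_{\ell+1}$. This is a bandwidth for which (\ref{pointwise}) fails.
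\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
We apply Theorem \ref{T2} in each case, and use $f^*(t)\le\omega_f(t)/t$.

(a) Put $M_0:=0$. Choose positive integers $M_\ell\ge2M_{\ell-1}$ so large that $x_\ell:=4^{-\ell}/M_\ell$ satisfies $\omega(x_\ell)\ge4^\ell x_\ell=1/M_\ell$. Let $\delta_k:=\max\{x_\ell,2^{-k}\}$ for $M_{\ell-1}<k\le M_\ell$. Then
\[
\sum_k\sqrt{\delta_k/k}\le\sum_k2^{-k/2}+2\sum_\ell2^{-\ell}<\infty,
\]
while each block contributes at least $1/2$ to (\ref{test}). The choice $\omega(t)=t\log(e/t)$ puts $f$ in every $L^p$, $p<\infty$.

(b) The entropy assumption is equivalent to having the profile $\delta_k=\max\{k^{-1/r},2^{-k}\}$. For $f\in L^p$, H\"older's inequality gives $\omega_f(t)\le\|f\|_pt^{1-1/p}$, and (\ref{test}) converges if $r<1-1/p$.

For the converse, take $\omega(t):=\int_0^tx^{r-1}\log^{-2}(a/x)\,dx$, with $a$ so large that the integrand decreases on $(0,1]$. Then $\omega(t)$ is of order $t^r\log^{-2}(a/t)$, and (\ref{test}) diverges like $\sum1/(k\log k)$. Any density with $\omega_f=O(\omega)$ belongs to $L^p$ for $1\le p\le1/(1-r)$.

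(c) Take $\delta_k=2^{-k}$ and $\omega(t)=1/\log(e^2/t)$. Then (\ref{test}) diverges like $\sum1/k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C4}]
The case $p>p_0$ follows from Corollary \ref{C3}(b) with $r=(d-1)/\beta$.

Let $p<p_0$, so that $\rho:=d-1-\beta(1-1/p)>0$. Choose integers $m=m_\ell\ge4$ with $m^\rho\ge4^\ell$, and put $b:=2^{-\ell}m^{\beta/p}$. Then choose increasing $n_\ell$ with $h=h_{n_\ell}\le1$ and $N_{n_\ell}b\,m^{-\beta-d+1}\ge\ell$. In place of (\ref{layer}), let $g_\ell$ be $b$ times the indicator of
\[
\big\{y:\ |y|\le\ell+1,\ y_d\in(h/4)\Z+[0,hm^{-\beta}]\big\}.
\]
This set has volume at most $K\ell^dm^{-\beta}$. So the $L^1$ and $L^p$ norms of the $g_\ell$ are summable, and (\ref{density}) is a density in $L^p$.

Fix $z$ and $\ell\ge|z|$, and choose $t\in[0,1/4)$ with $z_d+ht\in(h/4)\Z$. Divide $[-1/2,1/2)^{d-1}$ into $m^{d-1}$ equal cubes. In the $i$-th cube place a rescaled copy $\theta_i\ge0$, of height $\kappa m^{-\beta}$, of a fixed smooth bump with compact support in the open cube. For a small constant $\kappa\le1$, independent of $m$, all the functions $t+\sum_{i\in I}\theta_i$ lie in the open unit ball of $C^\beta$.

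The sets $A_i:=\{u\in S:t<u_d\le t+\theta_i(u_1,\ldots,u_{d-1})\}$ are disjoint, and each of their unions is a difference of two nested members of $\mathcal H$. Moreover $\mu_{n_\ell}(A_i)\ge c'b\,m^{-\beta-d+1}$ for a constant $c'>0$, whence
\[
\sum_i\sqrt{\mu_{n_\ell}(A_i)}\ge\sqrt{c'2^{-\ell}m^\rho}\to\infty.
\]
Lemma \ref{lem:anti} shows that $\|T_{n_\ell}^z\|_{\mathcal H}\to\infty$ in probability.
\end{proof}

\section{Appendix: domination on the class is not enough}
The third remark after Theorem 2 of \cite{V16} formulates domination as
\begin{equation}\label{weakdom}
P_n((g-g')^2)\le C\,P((g-g')^2),\qquad g,g'\in\F.
\end{equation}
This does not control bracketing numbers, because the sides of a bracket need not lie in $\F$. In the example below, (\ref{weakdom}) holds, $\Jb(\F,P)<\infty$ and $P_n\to P$ in total variation, yet the CLT fails. The local theorem of \cite{V16} is unaffected, since its proof establishes domination of the measures themselves.

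Let $\X$ be the disjoint union of a point $o$ and of sets $U_\ell,U'_\ell$, $\ell\ge1$, with $64^\ell$ and $7\ell2^\ell$ elements respectively. Let $P$ give mass $64^{-\ell}$ to each point of $U'_\ell$, no mass to $U_\ell$, and the remaining mass to $o$. Then $\sum_y\sqrt{P(\{y\})}<\infty$, so every class of sets has a finite bracketing integral under $P$. For $n=4^\ell$, let $P_n$ be the mixture of $P$ and of the uniform law on $U_\ell$, the latter with weight $2^{-\ell}$. For other $n$, let $P_n:=P$.

There are at most $(64^\ell+1)^{2^\ell}<2^{7\ell2^\ell}$ subsets $A$ of $U_\ell$ with at most $2^\ell$ points. Assign to them distinct nonempty subsets $A'$ of $U'_\ell$. Let $\F$ consist of $\emptyset$ and all the sets $A\cup A'$, for all $\ell$.

Fix $n=4^\ell$. If two members of $\F$ differ on $U_\ell$, they differ there by $P_n$-mass at most $2\cdot64^{-\ell}$. They then also differ on $U'_\ell$, by $P$-mass at least $64^{-\ell}$. So (\ref{weakdom}) holds with $C=3$.

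The number of observations in $U_\ell$ is $2^\ell(1+o_\PP(1))$. Let $A$ be the set of values of the first $2^\ell$ of them, or of all of them if there are fewer. Then $T_n(A)\ge1-o_\PP(1)$, whereas
\[
\E\sum_{y\in U'_\ell}|T_n(\{y\})|\le7\ell4^{-\ell}\to0.
\]
Thus $T_n(A\cup A')\ge1-o_\PP(1)$ although $P(U_\ell\cup U'_\ell)\to0$. Asymptotic equicontinuity fails, and so does the CLT.

\end{document}
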